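# Divergence estimation from paired samples with lost links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent pairs $(X_i,Y_i)$ whose marginal densities on $[0,1]^d$ have known smoothness $t$ and are bounded away from zero. The dependence within a pair is arbitrary, and we know which $Y$ goes with which $X$ for only $m$ pairs. A divergence between the margins does not involve these links, yet they determine how well it can be estimated. For the $L_2$, Kullback–Leibler, Rényi and Tsallis divergences, the minimax rate without links is $n^{-1/2}+n^{-2t/(2t+d)}$, and the wavelet plug-in estimator attains it. With $m\ge1$ links and $t\ge d/4$, the rate is $n^{-1/2}+(n\sqrt m)^{-2t/(2t+d)}$. For $t<d/4$ we find the rate for every $m$ in the $L_2$ case, and for $m\le n^{(8t+d)/(4t+2d)}$ in the other cases. We also find the minimax rate for testing equality of the margins, for all $t$ and $m$. Without links, testing is as hard as estimating the two densities.

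## 1. Introduction

This paper is about estimating a divergence between the two margins of a paired sample. Let $f$ and $g$ be probability densities on $D=[0,1]^d$. The measures we have in mind are
$$\mathcal D_{L_2}=\int(f-g)^2,\qquad \mathcal D_{KL}=\int f\log(f/g),$$
and, for $\alpha>0$ with $\alpha\ne1$, the Tsallis and Rényi divergences
$$\mathcal D_{T,\alpha}=\frac{I_\alpha-1}{\alpha-1},\qquad \mathcal D_{R,\alpha}=\frac{\log I_\alpha}{\alpha-1},\qquad I_\alpha=\int f^\alpha g^{1-\alpha}.$$
Each is a function of an integral $J(f,g)=\int\phi(f,g)$.

### 1.1. Divergence measures for comparing margins

Ba, Lo and Ba [1] estimate $J(f,g)$ by $J(f_n,g_n)$, where $f_n$ and $g_n$ are linear wavelet estimators. They work in dimension one, with Besov smoothness above $1/2$. They also single out the paired case, in which $X_i$ and $Y_i$ are measured on the same subject, as one that needs study.

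Their estimator uses the list of the $X$'s and the list of the $Y$'s, but never the links between them. For independent samples, plug-in estimation is known to be wasteful: a second-order correction lowers the smoothness needed for the rate $n^{-1/2}$ from $d/2$ to $d/4$. This suggests a question.

> *For paired data, can the plug-in estimator be improved without using the links? If not, how many links does an improvement take?*

One might expect the links to be irrelevant, since $J$ depends only on the margins. The question also arises in practice, for example in anonymous before-and-after surveys where few records can be matched.

### 1.2. Related work

- **Independent samples.** The threshold $d/4$ and the rate $n^{-4t/(4t+d)}$ come from Bickel and Ritov [2], Birgé and Massart [3] and Laurent [4]. For divergences, Krishnamurthy et al. [5] give a second-order estimator with error $n^{-1/2}+n^{-3t/(2t+d)}$, and Berrett and Samworth [6] give an efficiency theory. In testing, the squared separation rate is $n^{-4t/(4t+d)}$ [7, 8]. These rates carry over to fully linked pairs, by keeping the $X$'s of half the subjects and the $Y$'s of the other half. That splitting is impossible without links.

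- **Linked pairs.** Pietrzak et al. [9] prove central limit theorems for the plug-in Rényi divergence in large contingency tables. Under equal margins, their centring depends on the diagonal of the joint law. A term of this kind causes the difficulty studied here.

- **Lost links.** The closest work is [10], which studies two-sample tests that are valid under every hidden pairing. It obtains the minimax detection rate $n^{-1/2}$ in a kernel mean distance with bounded features. Pomponio et al. [11] test for a difference of means in partially matched data. The broken sample problem [12, 13] concerns detecting the dependence itself, which for us is a nuisance.

We know of no earlier nonparametric rates for estimating divergences, or for $L_2$ testing, with lost or partial links. Our model has smooth margins bounded away from zero and unrestricted dependence. In it we prove the following, for smooth $\phi$ with $\partial_1\partial_2\phi(1,1)\neq0$.

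a) Without links, the plug-in estimator at a suitable resolution is rate optimal for every $t>0$ (Theorem 1).

b) With $m$ links, we give bounds that match when $t\ge d/4$, when $m\le n^{(8t+d)/(4t+2d)}$, or when $\phi$ is quadratic (Theorem 2). A gap remains in the other cases.

c) A uniformly asymptotically linear estimator exists if and only if $\max(m,1)\gg n^{d/(2t)-1}$ (Theorem 3).

d) We find the testing rate for all $t$ and $m$ (Theorem 4), and the sample size needed for testing without links on a large finite alphabet (Theorem 5).

Section 2 states the estimation results, Section 3 applies them to testing, and Section 4 contains the proofs.

## 2. Results

### 2.1. General conditions

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent with law $\pi$ on $D\times D$, and let $\mathbb P_n$ be their empirical measure. For $0\le m\le n$, the experiment $\mathcal E_{n,m}$ consists of the pairs $Z_1,\dots,Z_m$ and the two *unordered* lists $\{X_i\}_{i>m}$ and $\{Y_i\}_{i>m}$. Thus links are lost completely at random.

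Fix $t>0$, $L>0$ and $0<\kappa_1<1<\kappa_2$. Write $\|\cdot\|_t$ for the norm of the Hölder–Zygmund space $B^t_{\infty,\infty}(D)$.

**Assumption 1.** The law $\pi$ belongs to the class $\mathcal P$ of all laws whose marginal densities satisfy
$$\kappa_1\le f,g\le\kappa_2,\qquad \|f-1\|_t\le L,\qquad \|g-1\|_t\le L.$$

**Assumption 2.** The function $\phi$ is $C^\infty$ on $(0,\infty)^2$, and $\phi_{12}(1,1)\ne0$. Subscripts denote partial derivatives.

We multiply $\phi$ by a smooth cut-off that equals $1$ on $[\kappa_1/2,2\kappa_2]^2$ and has compact support in $(0,\infty)^2$. This leaves $J$ unchanged on $\mathcal P$ and makes every estimator below well defined. A polynomial $\phi$ of degree two, which we call *quadratic*, is left as it is.

Put $\theta=(f,g)$ and
$$h(x,y)=\phi_1(\theta(x))+\phi_2(\theta(y)),\qquad \mathcal R_{n,m}=\inf_T\sup_{\pi\in\mathcal P}\mathbb E|T-J(f,g)|,$$
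where $T$ runs over the estimators in $\mathcal E_{n,m}$. With $\bar m=\max(m,1)$, define
$$r=n^{-\frac t{2t+d}},\qquad \varepsilon_{n,m}=\min\Big\{(n\sqrt{\bar m})^{-\frac{2t}{2t+d}},\ (n\bar m)^{-\frac{2t}{4t+d}}\Big\},\qquad \tau_{n,m}=\varepsilon_{n,m}+n^{-\frac{4t}{4t+d}}.$$
The first entry of the minimum is at most the second exactly when $\bar m\le n^{4t/d}$. This always holds if $t\ge d/4$.

Throughout, $n$ is large enough. The constants $c,C$ do not depend on $n$, $m$ or $\pi\in\mathcal P$.

### 2.2. Wavelet setting

We use tensor products of boundary-corrected Daubechies wavelets of regularity above $t$ [14]. Let $K_j(x,y)$ be the kernel of the orthogonal projection $K_j$ at level $j$. We need only the following standard bounds [15, Section 4.3]:
$$|K_j(x,y)|\le C2^{jd},\qquad \int|K_j(x,y)|\,dy\le C,\qquad \|K_ju-u\|_\infty\le C2^{-jt}\|u\|_t. \tag{2.1}$$
Composition with a smooth function maps bounded subsets of $B^t_{\infty,\infty}$ to bounded subsets [16, Chapter 5]. Hence $\|\phi_1(\theta)\|_t$ and $\|\phi_2(\theta)\|_t$ are bounded on $\mathcal P$.

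Choose $j_0$ with $2^{j_0}\asymp n^{1/(2t+d)}$, and let
$$\hat\theta=(f_n,g_n),\qquad f_n=\frac1n\sum_iK_{j_0}(\cdot,X_i),\qquad g_n=\frac1n\sum_iK_{j_0}(\cdot,Y_i).$$
Choose a second level $j\ge j_0$ with $2^{-2jt}\asymp\tau_{n,m}$, and put
$$V_i=\big(K_j(\cdot,X_i),K_j(\cdot,Y_i)\big)-\hat\theta,\qquad \bar V=\frac1n\sum_iV_i,\qquad B_i=\int\nabla^2\phi(\hat\theta)[V_i,V_i].$$

**Definition 1.** For $m=0$, let $T_{n,0}=J(f_n,g_n)$. For $1\le m\le n^{4t/d}$, let
$$T_{n,m}=\int\Big\{\phi(\hat\theta)+\nabla\phi(\hat\theta)\cdot\bar V+\frac n{2(n-1)}\nabla^2\phi(\hat\theta)[\bar V,\bar V]\Big\}-\frac1{2(n-1)m}\sum_{i\le m}B_i .$$
For $m>n^{4t/d}$, put $m'=\min(m,\lfloor n/2\rfloor)$. Let $V'$ and $V''$ be the averages of $V_i$ over $i\le m'$ and over $i>m'$, and let
$$T_{n,m}=\int\Big\{\phi(\hat\theta)+\tfrac12\nabla\phi(\hat\theta)\cdot(V'+V'')+\tfrac12\nabla^2\phi(\hat\theta)[V',V'']\Big\}.$$

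Each $T_{n,m}$ can be computed in $\mathcal E_{n,m}$. The tuning uses $t$.

### 2.3. Main results

Assumptions 1 and 2 are in force.

#### 2.3.1. Estimation without links

**Theorem 1.** *For every $t>0$,*
$$\mathcal R_{n,0}\asymp n^{-1/2}+n^{-2t/(2t+d)},$$
*and the plug-in estimator $J(f_n,g_n)$ attains this rate.*

So when $d=1$ and no links are used, the smoothness $1/2$ that appears in [1] is a barrier for every method.

#### 2.3.2. Estimation with $m$ links

**Theorem 2.** *For every $t>0$ and $0\le m\le n$,*
$$c\,(n^{-1/2}+\varepsilon_{n,m})\le\mathcal R_{n,m}\le\sup_{\pi\in\mathcal P}\mathbb E|T_{n,m}-J(f,g)|\le C\,(n^{-1/2}+\varepsilon_{n,m}+r^3).$$
*The term $r^3$ can be removed if $\phi$ is quadratic or if $m\le n^{(8t+d)/(4t+2d)}$. The latter condition holds whenever $t\ge d/4$, and whenever $m\le\sqrt n$.*

**Theorem 3.** *Let $m=m_n$. The following are equivalent.*

(i) $\bar m_n/n^{d/(2t)-1}\to\infty$.

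(ii) *There are estimators $T_n$ in $\mathcal E_{n,m_n}$ such that*
$$\sqrt n\,\big\{T_n-J(f,g)-(\mathbb P_n-\pi)h\big\}\to0\quad\text{in probability, uniformly over }\mathcal P.$$

*When they hold, one may take $T_n=T_{n,m_n}$. For each $\pi\in\mathcal P$ we then have*
$$\sqrt n\,\big(T_{n,m_n}-J(f,g)\big)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}_\pi h(X,Y).$$

For example, if $d=1$ and $t=1/3$, then (ii) requires $m\gg\sqrt n$, and that many links suffice.

**Remark 1.** We do not determine $\mathcal R_{n,m}$ when $\phi$ is not quadratic, $t<d/4$ and $m\gg n^{(8t+d)/(4t+2d)}$. At $m=n$, the gap is the one left by second-order estimators for independent samples [5].

**Remark 2.** The lower bounds need the dependence to be unrestricted. The only part of $\sum_{i\le n}B_i$ that involves links is
$$2\sum_{i\le n}\int\phi_{12}(\hat\theta(x))K_j(x,X_i)K_j(x,Y_i)\,dx.$$
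If $\pi$ has a density bounded by $M$, then (2.1) shows that omitting this part from the full second-order estimator costs only $CM/n$. Our least favourable laws have densities, but these become large near the diagonal.

### 2.4. Particular cases

Write $q=f/g$. Assumption 2 holds in the three basic cases.

| Functional | $\phi_{12}(1,1)$ | $h(x,y)$ |
|---|---|---|
| $\mathcal D_{L_2}$ | $-2$ | $2(f-g)(x)-2(f-g)(y)$ |
| $\mathcal D_{KL}$ | $-1$ | $1+\log q(x)-q(y)$ |
| $I_\alpha$ | $\alpha(1-\alpha)$ | $\alpha q(x)^{\alpha-1}+(1-\alpha)q(y)^\alpha$ |

**Corollary 1.** *Theorems 1–3 apply to these three functionals. For $\mathcal D_{L_2}$, the minimax rate is $n^{-1/2}+\varepsilon_{n,m}$ for all $t$ and $m$. The minimax risks for $\mathcal D_{T,\alpha}$ and $\mathcal D_{R,\alpha}$ have the same order as that for $I_\alpha$.*

The last claim holds because $I_\alpha$ stays in a fixed compact subinterval of $(0,\infty)$. Estimators can be clipped to that interval, and the logarithm is bi-Lipschitz on it.

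## 3. Applications

### 3.1. Testing equality of the margins

Consider testing $H_0:f=g$ against $H_1:\|f-g\|_2^2\ge\gamma$ within $\mathcal P$. The *risk* of a test is the sum of its two worst-case error probabilities.

**Theorem 4.** *For each $\eta\in(0,1)$ there are $c,C>0$ such that, for all large $n$ and all $0\le m\le n$, the following hold in $\mathcal E_{n,m}$.*

- *If $\gamma\ge C\tau_{n,m}$, some test has risk at most $\eta$.*
- *If $\gamma\le c\tau_{n,m}$, every test has risk at least $1-\eta$.*

Without links, the critical $L_2$ distance is $n^{-t/(2t+d)}$, which is the rate for estimating $f$ and $g$ themselves. For $t\ge d/4$, the usual two-sample rate is recovered exactly when $m\gtrsim n^{2d/(4t+d)}$.

### 3.2. Finite alphabets

**Theorem 5.** *There are absolute constants $c,C,\gamma_0,S_0>0$ with the following property. Let $X,Y$ take values in a set of size $S\ge S_0$, with arbitrary joint law, and let $0<\gamma\le\gamma_0$. Without links, a test of $P_X=P_Y$ against $\|P_X-P_Y\|_1\ge\gamma$ with risk at most $1/3$ exists if $n\ge CS/\gamma^2$. No such test exists if $n\le cS/\gamma^2$.*

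For independent samples, and hence for linked pairs, a sample size of order $\max(S^{2/3}\gamma^{-4/3},S^{1/2}\gamma^{-2})$ suffices [17].

## 4. Proofs

Subsection 4.1 proves the upper bounds. Subsections 4.2 and 4.3 construct the least favourable priors. Subsection 4.4 deduces the theorems.

We use three facts, each obtained by comparing exponents:
$$rn^{-1/2}\le n^{-\frac{4t}{4t+d}},\qquad \tau_{n,m}\le2(n^{-1/2}+\varepsilon_{n,m}), \tag{4.1}$$
$$r^3\le\varepsilon_{n,m}\quad\text{if }m\le n^{4t/d}\text{ or }m\le n^{(8t+d)/(4t+2d)}. \tag{4.2}$$

### 4.1. Upper bounds

Write $J(\theta)$ for $J(f,g)$, and put $\theta_l=K_l\theta$. By orthogonality and (2.1),
$$\Big|\int\nabla\phi(\theta)\cdot(\theta_l-\theta)\Big|=\Big|\int\big(\nabla\phi(\theta)-K_l\nabla\phi(\theta)\big)\cdot(\theta_l-\theta)\Big|\le C2^{-2lt}. \tag{4.3}$$
Taylor's formula then gives $|J(\theta_l)-J(\theta)|\le C2^{-2lt}$.

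Without links we cannot split the sample, so the pilot $\hat\theta$ depends on all the data. The next lemma handles this with leave-one-out differences, in the spirit of Efron and Stein.

Let $w_{ii'}\ge0$ be symmetric weights with $w_{ii}=0$ and total sum $1$. Put $w_i=\sum_{i'}w_{ii'}$ and $k=2^{jd}$, and define
$$T_w=\sum_{i,i'}w_{ii'}\int\Big\{\phi(\hat\theta)+\nabla\phi(\hat\theta)\cdot V_i+\tfrac12\nabla^2\phi(\hat\theta)[V_i,V_{i'}]\Big\}.$$

**Lemma 1.** *For every $j\ge j_0$,*
$$\mathbb E\Big|T_w-J(\theta)-\sum_iw_i\{h(Z_i)-\pi h\}\Big|\le C\Big\{k^{-2t/d}+r^3+r\Big(\sum_iw_i^2\Big)^{1/2}+\Big(k\sum_{i,i'}w_{ii'}^2\Big)^{1/2}\Big\}.$$
*The term $r^3$ is absent if $\phi$ is quadratic.*

*Proof.* Define
$$\xi_i=\big(K_j(\cdot,X_i),K_j(\cdot,Y_i)\big)-\theta_j,\qquad \zeta_i=\frac1n\Big\{\big(K_{j_0}(\cdot,X_i),K_{j_0}(\cdot,Y_i)\big)-\theta_{j_0}\Big\},$$
and let $\delta=\hat\theta-\theta_j=\theta_{j_0}-\theta_j+\sum_i\zeta_i$. Then $V_i=\xi_i-\delta$.

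By (2.1), uniformly in $x$,
$$|\theta_{j_0}-\theta_j|\le Cr,\qquad |\zeta_i|\le Cr^2,\qquad \mathbb E|\zeta_i|^2\le Cr^2/n,\qquad \mathbb E|\xi_i|\le C.$$
Hence $\mathbb E|\delta(x)|^4\le Cr^4$, and this remains true if some of the $\zeta_i$ are deleted from $\delta$.

Let $\Gamma(x,x')=\mathbb E|\xi_1(x)||\xi_1(x')|$. Since $|\xi_1|\le Ck$ and $\int|\xi_1|\le C$, we have $\iint\Gamma\le C$ and $\iint\Gamma^2\le Ck$.

Put $Q(x,u)=\nabla\phi(\theta_j(x)+u)-\nabla^2\phi(\theta_j(x)+u)u-\nabla\phi(\theta_j(x))$. Substituting $V_i=\xi_i-\delta$ gives
$$T_w=\int\Big\{\phi(\hat\theta)-\nabla\phi(\hat\theta)\cdot\delta+\tfrac12\nabla^2\phi(\hat\theta)[\delta,\delta]\Big\}+\sum_iw_i\int\nabla\phi(\theta_j)\cdot\xi_i+S_1+S_2,$$
where
$$S_1=\sum_iw_i\int Q(x,\delta(x))\cdot\xi_i(x)\,dx,\qquad S_2=\frac12\sum_{i,i'}w_{ii'}\int\nabla^2\phi(\theta_j+\delta)[\xi_i,\xi_{i'}].$$

*The first two terms.* The first integral equals $J(\theta_j)+O(\int|\delta|^3)$. Its $L^1$ distance from $J(\theta)$ is therefore at most $C(k^{-2t/d}+r^3)$.

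The second term equals $\sum_iw_i\{\tilde h(Z_i)-\pi\tilde h\}$, where
$$\tilde h(x,y)=K_j[\phi_1(\theta_j)](x)+K_j[\phi_2(\theta_j)](y).$$
By (2.1), $\|\tilde h-h\|_\infty\le Cr$. Replacing $\tilde h$ by $h$ costs at most $Cr(\sum w_i^2)^{1/2}$.

*A differencing identity.* We treat each coordinate of $S_1$ and $S_2$ separately. Expanding a second moment produces terms $\mathbb E[HM]$. Here $H=F(x,\delta(x))F(x',\delta(x'))$ for a smooth function $F(x,\cdot)$, and $M$ is a product of coordinates of the $\xi$'s.

Let $I$ be the set of indices that occur exactly once in $M$. Let $\Delta_iH$ be $H$ minus its value with $\zeta_i$ set to zero. That value does not depend on $Z_i$, and $\mathbb E\xi_i=0$. Applying this for each $i\in I$ in turn gives
$$\mathbb E[HM]=\mathbb E\Big[\Big(\prod_{i\in I}\Delta_i\Big)H\cdot M\Big]. \tag{4.4}$$
The finite difference on the right has order $|I|$, and its increments have norm at most $Cr^2$.

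*The term $S_2$.* Here $F$ and its derivatives are bounded. Consider two index pairs $\{i_1,i_2\}$ and $\{i_3,i_4\}$, and apply (4.4).

- If they are disjoint, then $|\mathbb E[HM]|\le Cr^8$. The total weight of these terms is at most $1$.
- If they share one index, then $|\mathbb E[HM]|\le Cr^4\Gamma(x,x')$. The total weight is at most $4\sum w_i^2$.
- If they coincide, then $|\mathbb E[HM]|\le C\Gamma(x,x')^2$. The total weight is $2\sum w_{ii'}^2$.

Integrating over $x$ and $x'$,
$$\mathbb ES_2^2\le C\Big(r^8+r^4\sum w_i^2+k\sum w_{ii'}^2\Big).$$

*The term $S_1$.* Here $|Q|\le C|u|^2$, $|\partial_uQ|\le C|u|$ and $|\partial_u^2Q|\le C$. Given $i$ and $i'$, let $\delta^\circ$ be $\delta$ with the terms of indices $i,i'$ deleted, and put
$$\Lambda=|\delta^\circ(x)|+|\delta^\circ(x')|+r^2.$$
Then $\Lambda$ is independent of $(Z_i,Z_{i'})$, and $\mathbb E\Lambda^4\le Cr^4$.

If $i\ne i'$, the second derivatives of $H$ are at most $C\Lambda^2$ on the region involved in (4.4). This gives $|\mathbb E[HM]|\le Cr^4\,\mathbb E\Lambda^2\le Cr^6$. If $i=i'$, the bound $|H|\le C\Lambda^4$ gives $|\mathbb E[HM]|\le Cr^4\Gamma(x,x')$. Thus
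$$\mathbb ES_1^2\le C\Big(r^6+r^4\sum w_i^2\Big).$$

This proves the general bound. If $\phi$ is quadratic, the first integral equals $J(\theta_j)$ and $Q=0$. Moreover $H$ is then constant in $S_2$, so only coinciding index pairs contribute. $\square$

**Proposition 1.** *Uniformly over $\mathcal P$:*

(i) *if $m\le n^{4t/d}$, then $\mathbb E|T_{n,m}-J(\theta)-(\mathbb P_n-\pi)h|\le C\tau_{n,m}$;*

(ii) *if $m>n^{4t/d}$, then $\mathbb E|T_{n,m}-J(\theta)|\le C(\tau_{n,m}+r^3)$, and $r^3$ is absent for quadratic $\phi$.*

*Proof.* Suppose first that $m=0$. We have
$$J(\hat\theta)-J(\theta)=\int\nabla\phi(\theta)\cdot(\hat\theta-\theta)+O(\|\hat\theta-\theta\|_2^2).$$
The remainder has mean $O(r^2)$, and the bias of the linear term is $O(r^2)$ by (4.3). The centred linear term differs from $(\mathbb P_n-\pi)h$ by $O(rn^{-1/2})$ in $L^2$. Since $r^2=\varepsilon_{n,0}$, (4.1) gives (i).

Next let $1\le m\le n^{4t/d}$, and take $w_{ii'}=1/(n(n-1))$ for $i\ne i'$. Then
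$$T_{n,m}-T_w=\frac1{2(n-1)}\Big(\frac1n\sum_{i\le n}B_i-\frac1m\sum_{i\le m}B_i\Big).$$
The $B_i$ are exchangeable, and $|B_i|\le C\|V_i\|_2^2\le Ck$. The variance formula for sampling without replacement gives
$$\mathbb E|T_{n,m}-T_w|\le\frac{Ck}{n\sqrt m}.$$
By Lemma 1, the error in (i) is at most a constant times
$$k^{-2t/d}+r^3+\frac r{\sqrt n}+\frac{\sqrt k}n+\frac k{n\sqrt m}.$$
Since $k\asymp\tau_{n,m}^{-d/(2t)}$, we have $k\le Cn^{2d/(4t+d)}$ and $k\le C(n\sqrt m)^{d/(2t+d)}$. With (4.1) and (4.2), all five terms are $O(\tau_{n,m})$.

Finally let $m>n^{4t/d}$. Then $T_{n,m}=T_w$, where $w_{ii'}=1/(2m'(n-m'))$ if exactly one of $i,i'$ is at most $m'$, and $w_{ii'}=0$ otherwise. These weights satisfy $\sum w_i^2\le C/m$ and $\sum w_{ii'}^2\le C/(nm)$. Since $h$ is bounded, Lemma 1 bounds the error by a constant times
$$k^{-2t/d}+r^3+m^{-1/2}+\sqrt{k/(nm)}.$$
Here $k\le C(nm)^{d/(4t+d)}$, so the last term is $O(\varepsilon_{n,m})$. The condition $m>n^{4t/d}$ gives $m^{-1/2}\le(nm)^{-2t/(4t+d)}=\varepsilon_{n,m}$. $\square$

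### 4.2. Hiding a difference of margins in the dependence

We work first with labels. Fix an integer $k\geq1$, now a free parameter, and a number $p\in(0,1/3)$. A label is either $*$ or a pair $(l,s)$, where $l\in\{1,\dots,k\}$ is a cell and $s=\pm1$ is a sign.

Give each cell a parameter $\omega_l=(a_l,b_l,\rho_l)\in[-\frac12,\frac12]^3$. The two labels of a subject have the following law.

| Labels of $(X,Y)$ | Probability |
|---|---|
| $((l,s),\,*)$ | $p(1+sa_l)/(2k)$ |
| $(*,\,(l,s))$ | $p(1+sb_l)/(2k)$ |
| $((l,s),(l,s'))$ | $p(1+ss'\rho_l)/(4k)$ |
| $(*,*)$ | $1-3p$ |

The parameters $a_l$ and $b_l$ determine the margins, while $\rho_l$ affects only the dependence. We will see that the law of the unlinked counts, in Poisson form, is annihilated by the operator
$$\mathcal L=\partial_a\partial_b-\lambda\,\partial_\rho$$
for a suitable $\lambda$. We therefore look for two priors whose difference is in the range of the adjoint of $\mathcal L$, with one of them supported on $\{a=b\}$.

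Let $\lambda>0$ and $0<A\le\frac12$ satisfy $\lambda A^2\le\frac14$. For $|\rho|\le2\lambda A^2$, put $A_\rho=(A^2-|\rho|/(2\lambda))^{1/2}$. Define
$$\Omega=\{(a,b,\rho):|\rho|\le2\lambda A^2,\ |a|\le A_\rho,\ |b|\le A_\rho\},$$
$$G(a,b,\rho)=\big(A_\rho+\min(a,b)\big)\big(A_\rho-\max(a,b)\big)\quad\text{on }\Omega,$$
and set $G=0$ elsewhere. Note that $0\le G\le A^2$ and $\Omega\subset[-\frac12,\frac12]^3$.

**Lemma 2.** *There are probability measures $\nu_0,\nu_1$ on $\Omega$ such that $a=b$ almost surely under $\nu_0$, the measure $\nu_1$ has a density at least $1/(2|\Omega|)$, and*
$$\nu_0(\Psi)-\nu_1(\Psi)=\frac1{|\Omega|}\int G\,\mathcal L\Psi \tag{4.5}$$
*for every smooth $\Psi$. Moreover, $|\Omega|^{-1}\int G=\frac29A^2$.*

*Proof.* Fix $\rho$ and suppress it from $\Psi$. The value $G(a,b,\rho)$ is the area of the set of $(x,y)$ such that $-A_\rho<x<y<A_\rho$ and $a,b\in[x,y]$. Also,
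$$\iint_{[x,y]^2}\partial_a\partial_b\Psi=\Psi(x,x)+\Psi(y,y)-\Psi(x,y)-\Psi(y,x).$$
Integrating over $x<y$ gives a form of Hoeffding's covariance identity:
$$\iint G\,\partial_a\partial_b\Psi\,da\,db=2A_\rho\int_{-A_\rho}^{A_\rho}\Psi(a,a)\,da-\iint_{[-A_\rho,A_\rho]^2}\Psi\,da\,db. \tag{4.6}$$

The function $G$ is continuous and vanishes on the boundary of $\Omega$. Inside $\Omega$, for $\rho\ne0$,
$$|\partial_\rho G|=|\partial_\rho A_\rho|\,(2A_\rho-|a-b|)\le|\partial_\rho(A_\rho^2)|=\frac1{2\lambda}.$$
So $G$ is Lipschitz in $\rho$, and $-\lambda\int G\,\partial_\rho\Psi=\lambda\int\Psi\,\partial_\rho G$.

Under $\nu_0$, let $\rho$ have density $4A_\rho^2/|\Omega|$ and, given $\rho$, let $a=b$ be uniform on $[-A_\rho,A_\rho]$. Let $\nu_1$ have density $(1-\lambda\partial_\rho G)/|\Omega|$ on $\Omega$. This density is at least $1/(2|\Omega|)$, and it integrates to one because $\int\partial_\rho G=0$. Integrating (4.6) over $\rho$ now gives (4.5).

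Finally, $|\Omega|=\int4A_\rho^2\,d\rho=8\lambda A^4$ and $\int G=\int\frac43A_\rho^4\,d\rho=\frac{16}9\lambda A^6$. $\square$

By the *counts* we mean two sets of numbers:

- among the linked subjects, the number with each label pair other than $(*,*)$;
- among the unlinked subjects, the number of $X$'s and the number of $Y$'s with each label $(l,s)$.

Let $\mathrm{TV}$ be the total variation distance between the laws of the counts when the $\omega_l$ are drawn independently from $\nu_0$, respectively from $\nu_1$.

**Lemma 3.** *Put $\mu=mp/k$, and let $\lambda$ and $A$ be as in Lemma 2.*

(a) *If $m\le n/2$ and $\lambda=(n-m)p/k$, then*
$$\mathrm{TV}\le12p+\tfrac12\big\{\exp\big(64kA^4\mu\lambda(1+\lambda)\big)-1\big\}^{1/2}.$$

(b) *If $m=n$ and $\lambda=\sqrt\mu$, then*
$$\mathrm{TV}\le12p+\tfrac12\big\{\exp\big(64kA^4\mu^2\big)-1\big\}^{1/2}.$$

*Proof.* Call a subject active if its labels are not $(*,*)$. This has probability $3p$ for every parameter value, and the counts depend only on the active subjects.

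The distance in total variation between $\mathrm{Bin}(N,q)$ and $\mathrm{Poisson}(Nq)$ is at most $q$ [18]. Replace the numbers of active linked and active unlinked subjects by independent Poisson variables with the same means. This changes each of the two laws by at most $6p$. The cells are now independent, so it suffices to study one cell, with parameter $\omega=(a,b,\rho)$.

Consider case (a). Let $U_\omega$ be the probability mass function of the four unlinked counts. Use generating variables $x_\pm=x\pm u$ for the $X$ counts and $y_\pm=y\pm v$ for the $Y$ counts. The generating function of $U_\omega$ is
$$\exp\lambda\{x+y+xy-3+au+bv+\rho uv\}.$$
Both $\partial_a\partial_b$ and $\lambda\partial_\rho$ multiply it by $\lambda^2uv$. Comparing coefficients,
$$\mathcal LU_\omega=0. \tag{4.7}$$
This is a bivariate relative of an observation of Kemp and Kemp [19]: a Poisson count with a formally Gaussian mean has the law of a count of Poisson singletons and doublets.

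Let $W_\omega$ be the mass function of the eight linked counts. These are independent Poisson variables with means $\mu(1\pm a)/2$, $\mu(1\pm b)/2$ and $\mu(1+ss'\rho)/4$. Put $P_\omega=U_\omega\otimes W_\omega$ and $\bar P_i=\int P_\omega\,\nu_i(d\omega)$.

If $m=0$, then (4.5) and (4.7) give $\bar P_0=\bar P_1$ exactly. In general, (4.7) gives
$$\frac{\mathcal LP_\omega}{P_\omega}=\frac{\partial_aU}U\frac{\partial_bW}W+\frac{\partial_bU}U\frac{\partial_aW}W+\frac{\partial_aW}W\frac{\partial_bW}W-\lambda\frac{\partial_\rho W}W. \tag{4.8}$$

The Fisher informations of $W$ for $a$, $b$ and $\rho$ are $\mu/(1-a^2)$, $\mu/(1-b^2)$ and $\mu/(1-\rho^2)$. Each is at most $\frac43\mu$. The informations of $U$ for $a$ and $b$ are at most $\frac43\lambda$, because the unlinked counts are a function of eight such Poisson variables with $\lambda$ in place of $\mu$. The two factors in each product in (4.8) are independent. Therefore
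$$\sum\frac{(\mathcal LP_\omega)^2}{P_\omega}\le16(\lambda\mu+\mu^2+\lambda^2\mu),$$
where the sum is over outcomes.

Write $\nu_1(\omega)$ for the density of $\nu_1$. By (4.5) and the Cauchy–Schwarz inequality, at each outcome,
$$(\bar P_0-\bar P_1)^2\le\bar P_1\int_\Omega\frac{G^2}{|\Omega|^2\nu_1(\omega)}\,\frac{(\mathcal LP_\omega)^2}{P_\omega}\,d\omega.$$
Divide by $\bar P_1$ and sum over outcomes. Using $G\le A^2$, $|\Omega|\nu_1\ge\frac12$ and $\mu\le\lambda$, we obtain
$$\chi^2(\bar P_0\|\bar P_1)\le32A^4(\lambda\mu+\mu^2+\lambda^2\mu)\le64A^4\mu\lambda(1+\lambda).$$
The quantity $1+\chi^2$ is multiplicative over the $k$ cells, and total variation is at most $\frac12\sqrt{\chi^2}$. This proves (a).

In case (b) there is no factor $U$, so the first two terms of (4.8) are absent. The bound for one cell becomes $32A^4(\mu^2+\lambda^2\mu)=64A^4\mu^2$. $\square$

### 4.3. From labels to densities

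We now embed the labels in $D$, using disjoint bumps as in [3, 7].

**Proposition 2.** *Let $\eta\in(0,1)$. For all large $n$ and all $0\le m\le n$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P$ with the following properties. Here $J_i$ is the mean of $J(f,g)$ under $\Pi_i$, and the constants may depend on $\eta$.*

(a) *The two mixture laws of the data in $\mathcal E_{n,m}$ are within $\eta$ in total variation.*

(b) *Under $\Pi_0$, $f=g$ almost surely.*

(c) *We have $|J_0-J_1|\ge c\tau_{n,m}$, and $\Pi_i\{|J(f,g)-J_i|>|J_0-J_1|/4\}\le\eta$ for $i=0,1$.*

(d) *Under both priors, $\|f-1\|_\infty+\|g-1\|_\infty\le C\tau_{n,m}^{1/2}$ almost surely.*

*Proof.* Let $k$ be the $d$-th power of an integer, and divide $D$ into $k$ congruent cubes $D_l$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_l$ be its copy on $D_l$, with the same supremum norm.

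Given the labels, draw $X$ and $Y$ independently. The label $*$ gives the uniform density on $D$, and the label $(l,s)$ gives the density $k(1+s\psi_l)\mathbf 1_{D_l}$. The resulting margins are
$$f=1+p\sum_la_l\psi_l,\qquad g=1+p\sum_lb_l\psi_l.$$

Let $\Pi_i$ be the prior induced by $\nu_i^{\otimes k}$, with $p=\eta/24$ and $A=A_0k^{-t/d}$. For a small enough constant $A_0\le\frac12$, both priors are supported on $\mathcal P$, by the usual scaling of disjoint bumps. Property (b) is immediate.

Given the counts, the conditional law of the data does not depend on the parameters. Indeed, given all labels, the $2n$ points are independent, and each has a density determined by its own label. So the distance in (a) is at most the distance $\mathrm{TV}$ of Lemma 3. We choose $k$ in one of two ways.

*Case 1: $m\le n/2$ and $\varepsilon_{n,m}\ge n^{-4t/(4t+d)}$.* Take the least admissible $k\ge\varepsilon_{n,m}^{-d/(2t)}$, and take $\lambda=(n-m)p/k$. Then $k^{2+4t/d}\ge n^2\bar m$ and $k^{1+4t/d}\ge n\bar m$. Hence $\lambda A^2\le A_0^2$, and
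$$kA^4\mu\lambda(1+\lambda)\le A_0^4\,k^{-4t/d}\,m\Big(\frac nk+\frac{n^2}{k^2}\Big)\le2A_0^4.$$
Lemma 3(a) gives (a) for small $A_0$.

*Case 2: all other cases.* Here $\tau_{n,m}\asymp n^{-4t/(4t+d)}$. Reveal all the links, which can only increase the total variation distance. Take the least admissible $k\ge n^{2d/(4t+d)}$, with $\mu=np/k$ and $\lambda=\sqrt\mu$. Then $\lambda A^2\le A_0^2$ and $kA^4\mu^2\le A_0^4$. Lemma 3(b) gives (a) for small $A_0$.

In both cases $A^2\asymp\tau_{n,m}$, which gives (d). Also $k\to\infty$ and $A\to0$, uniformly in $m$.

For (c), write
$$J(f,g)=\frac1k\sum_l\Psi(a_l,b_l),\qquad \Psi(a,b)=\int_D\phi(1+pa\psi,\,1+pb\psi).$$
On $\Omega$ we have $\mathcal L\Psi=\partial_a\partial_b\Psi=p^2\|\psi\|_2^2\,\phi_{12}(1,1)+O(A)$. By Lemma 2,
$$J_0-J_1=\tfrac29A^2\big\{p^2\|\psi\|_2^2\,\phi_{12}(1,1)+O(A)\big\}.$$
By Assumption 2, $|J_0-J_1|\ge cA^2$.

Since $\int\psi=0$, the gradient of $\Psi$ vanishes at the origin. Thus $|\Psi-\Psi(0,0)|\le CA^2$ on $\Omega$, and $J(f,g)$ has variance at most $CA^4/k$ under either prior. Chebyshev's inequality completes the proof. $\square$

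### 4.4. Proofs of the theorems

**Proof of Theorems 1 and 2.** The upper bounds follow from Proposition 1, (4.1) and (4.2), together with $\mathbb E|(\mathbb P_n-\pi)h|\le Cn^{-1/2}$.

For the lower bound, apply Proposition 2 with $\eta=1/10$. Given an estimator $T$, choose the index $i$ for which $J_i$ is nearer to $T$. By (a), the two error probabilities of this rule add up to at least $9/10$. By (c), there is then some $\pi$ in the support of one of the priors for which
$$\mathbb P_\pi\big\{|T-J(f,g)|\ge c\tau_{n,m}/4\big\}\ge1/3. \tag{4.9}$$
Hence $\mathcal R_{n,m}\ge c'\varepsilon_{n,m}$.

For the term $n^{-1/2}$, let $X$ and $Y$ be independent, with densities $f_z=1+z\psi$ and $g=1+\beta\psi$. For a small fixed $\beta>0$,
$$\frac{d}{dz}J(f_z,g)\Big|_{z=0}=\int\psi\,\phi_1(1,1+\beta\psi)=\beta\|\psi\|_2^2\,\phi_{12}(1,1)+O(\beta^2)\ne0.$$
The values of $J$ at $z=0$ and $z=n^{-1/2}$ therefore differ by at least $cn^{-1/2}$. The two laws of the fully linked sample have $\chi^2$ divergence at most $e-1$, so their total variation distance is below $2/3$. Le Cam's two-point bound gives $\mathcal R_{n,m}\ge c'n^{-1/2}$.

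Theorem 1 is the case $m=0$. $\square$

**Proof of Theorem 3.** Condition (i) forces $t>d/4$, because $\bar m\le n$. The condition $\sqrt n\,\tau_{n,m}\to0$ also forces $t>d/4$. For such $t$,
$$\sqrt n\,\varepsilon_{n,m}=\big(n^{d/(2t)-1}/\bar m\big)^{t/(2t+d)}.$$
So (i) is equivalent to $\sqrt n\,\tau_{n,m}\to0$. Under (i), Proposition 1(i) gives (ii), and the central limit theorem gives the normal limit.

Conversely, suppose (ii) holds. On the supports of the priors, Proposition 2(d) gives $\operatorname{Var}_\pi h\le C\tau_{n,m}\to0$. Hence $\sqrt n\,(T_n-J(f,g))\to0$ in probability, uniformly on those supports. By (4.9), $\sqrt n\,\tau_{n,m}\to0$. $\square$

**Proof of Theorem 4.** Take $\phi(u,v)=(u-v)^2$, so that $J=\|f-g\|_2^2$ and $\operatorname{Var}_\pi h\le CJ$. Write $\tau=\tau_{n,m}$, and note that $\tau\ge1/n$. Proposition 1 gives
$$\mathbb E|T_{n,m}-J|\le C_1\big(\sqrt{J\tau}+\tau\big).$$
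Reject $H_0$ when $T_{n,m}>M\tau$. By Markov's inequality, the rejection probability under $H_0$ is at most $C_1/M$. If $J\ge2M\tau$, the acceptance probability is at most $2C_1\{(2M)^{-1/2}+(2M)^{-1}\}$. For large $M$, the risk is at most $\eta$.

For the lower bound, apply Proposition 2 with $\eta/2$. The prior $\Pi_0$ is supported on $H_0$, so $J_0=0$. Under $\Pi_1$, we have $J\ge\frac34c\tau$ with probability at least $1-\eta/2$. By (a), every test has risk at least $1-\eta$ when $\gamma\le\frac34c\tau$. $\square$

**Proof of Theorem 5.** Whatever the dependence, each empirical margin has expected $\ell_1$ error at most $\sqrt{S/n}$. Rejecting when the two empirical margins are more than $\gamma/2$ apart therefore succeeds if $n\ge CS/\gamma^2$.

For the lower bound, use the labels of Subsection 4.2 as the alphabet, with
$$k=\lfloor(S-1)/2\rfloor,\qquad p=1/100,\qquad A=9\gamma/p,\qquad \lambda=np/k.$$
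The conditions $A\le\frac12$ and $\lambda A^2\le\frac14$ hold if $\gamma\le\gamma_0$ and $n\le cS/\gamma^2$. The data are the counts, so Lemma 3(a) with $m=0$ gives $\mathrm{TV}\le0.12$.

We have $\|P_X-P_Y\|_1=(p/k)\sum_l|a_l-b_l|$, which vanishes under $\nu_0^{\otimes k}$. Applying (4.5) to $(a-b)^2$ gives $\nu_1((a-b)^2)=\frac49A^2$. Since $|a-b|\le2A$, it follows that $\nu_1(|a-b|)\ge\frac29A$.

Under $\nu_1^{\otimes k}$, the distance $\|P_X-P_Y\|_1$ therefore has mean at least $2\gamma$ and variance at most $324\gamma^2/k$. Every test has risk at least $0.88-324/k$, which exceeds $1/3$ for large $S$. $\square$
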